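# Nonparametric estimation of hitting-time variance in the presence of a known drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the deterministic, time-varying variance of a Brownian integral with drift from $n$ independent first hitting times of a constant boundary, under independent right censoring. The drift is deterministic, known, and bounded by an unknown multiple of the variance. Kikuchi, Li and Potiron proved a pointwise central limit theorem without drift, where the inverse problem has an explicit solution, and left the case of a drift open. We prove that the inverse problem with drift is stable. We deduce a feasible central limit theorem at continuity points where the variance is positive, provided the bias is negligible and the inverse bandwidth grows faster than $(\log n)^3$. The rate and, without censoring, the formula for the asymptotic variance are those of the driftless case. Away from time zero, we estimate the integrated variance at rate $\sqrt n$, and likewise integrals of smooth functions of a positive Lipschitz variance. For a bounded drift, we obtain the pointwise minimax rate over Hölder classes of variances bounded away from zero.

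**Keywords and phrases:** hitting time, inverse problem, drift, censoring, central limit theorem, Volterra equation.

## 1. Introduction

The first hitting time (FHT) of a process is the first instant at which it reaches a boundary. We study what a sample of FHTs reveals about the variance $\sigma_t^2$ of

$$X_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s ,\tag{1}$$

where $W$ is a standard Brownian motion, $\mu$ and $\sigma$ are deterministic, and the boundary is a constant $g>0$. Recovering $\sigma^2$ from the law of the FHT is the inverse first-hitting time (IFHT) problem of Potiron (2023).

Let $F$ and $f$ be the distribution function and the density of the FHT. If $\mu=0$, then

$$\sigma_t^2=\frac{f(t)}{p_g(P_g^{-1}(F(t)))},\tag{2}$$

where $P_g$ and $p_g$ are the Lévy distribution function and density. This is a generalized failure rate in the sense of Barlow and van Zwet (1969). Kikuchi, Li and Potiron, hereafter KLP, insert the delta-sequence estimators of Watson and Leadbetter (1964) into (2). Their main result, Theorem 1, is a central limit theorem (CLT) with rate $\sqrt{n/\alpha_n}$ and variance $\sigma_t^4/f(t)$, where $\alpha_n$ plays the role of an inverse bandwidth. They single out a nonzero drift as a hard case, which they leave untreated (their Section 7). They also conjecture that their theory survives censoring (their Section 5).

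A drift changes the nature of the problem. On the time scale $A(t)=\int_0^t\sigma_s^2ds$, the FHT is that of a Brownian motion to a curve, and this curve depends on the unknown $\sigma$. The denominator of (2) becomes a first-passage density that has no closed form in general and depends on the whole past of $\sigma$. That past includes a neighborhood of time zero, where almost no hits are observed.

Explicit solutions are known when the drift is time-changed together with the noise; see Brigo and Tarenghi (2004), Davis and Pistorius (2015) and Vrins and Brigo (2026). In those models the hitting law on the new time scale does not depend on the unknown time change. The classical inverse first-passage problem fixes the variance and seeks the boundary (Zucca and Sacerdote, 2009; Chen et al., 2011).

For a constant drift $\mu>0$, the martingale part of (1) equals $g-\mu t$ when the hit occurs at time $t$. Finding $A$ then amounts to finding a barrier of Root (1969). Gassiat, Mijatović and Oberhauser (2015) characterize continuous Root barriers as the unique solutions of an integral equation. We know of no earlier rate of convergence or CLT for $\sigma^2$ under (1) with a prescribed nonzero drift, even a constant one.

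We assume that $\mu$ is known and that $|\mu|\le L\sigma^2$ for some unknown $L$. The drift may be discontinuous and may change sign. We extend the theory of KLP in four directions.

(a) The pointwise CLT holds with drift, at the same rate and with the same variance $\sigma_t^4/f(t)$, provided $\alpha_n/(\log n)^3\to\infty$ (Theorem 1).

(b) It holds under independent right censoring, with the variance divided by the probability of being uncensored. For ordinary hazard rates, this step goes back to work such as Lo, Mack and Wang (1989).

(c) Away from time zero, $A$ has an estimator satisfying a functional CLT at rate $\sqrt n$. The same rate holds for $\int k(\sigma_t^2)dt$ when $k$ is $C^2$ and $\sigma^2$ is positive and Lipschitz on the interval of integration (Theorem 2).

(d) For a bounded drift, the pointwise minimax rate over $\beta$-Hölder variances bounded away from zero is $n^{-\beta/(2\beta+1)}$, however rough the drift is (Theorem 3).

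The main new ingredient is a stability estimate for the inverse problem (Proposition 1). It lets us estimate the unknown denominator at rate $n^{-1/2}(\log n)^{3/2}$ away from time zero, without any smoothness of $\sigma$ or $\mu$.

Section 2 sets up the IFHT problem with drift. Section 3 defines the estimators and Section 4 states the results. Section 5 discusses their scope and Section 6 concludes. All proofs are in the supplementary Section 7.

## 2. Set-up: IFHT problem with drift

Fix a horizon $\tau>0$ and an integrable drift $\mu$ on $[0,\tau]$. For a function $y$ of one variable, write $y(s,t)=y(t)-y(s)$ and $\|y\|=\sup_{[0,\tau]}|y|$. With $\inf\emptyset=\infty$, set

$$\mathrm T=\inf\{t\le\tau:X_t\ge g\},\qquad c(t)=g-\int_0^t\mu_s\,ds .$$

For an integer $L\ge1$, let $\mathcal A_L$ be the set of continuous nondecreasing functions $\Lambda$ on $[0,\tau]$ such that

$$\Lambda(0)=0,\qquad \Lambda(\tau)\le L,\qquad |c(s,t)|\le L\Lambda(s,t)\quad\text{for } s\le t .$$

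We call such functions *clocks*, and write $L(\Lambda)$ for the least $L$ with $\Lambda\in\mathcal A_L$. Assumption 1 below says that $A(t)=\int_0^t\sigma_s^2ds$ is a clock.

For $\Lambda\in\mathcal A_L$, the relation $b_\Lambda\circ\Lambda=c$ defines an $L$-Lipschitz function $b_\Lambda$ with $b_\Lambda(0)=g$. We keep it constant after $\Lambda(\tau)$. For a Lipschitz curve $b$, let $P_b$ be the distribution function of the FHT of $W$ to $b$, and let $p_b$ be its continuous density (Lemma 2). Put

$$F_\Lambda=P_{b_\Lambda}\circ\Lambda,\qquad q_\Lambda=p_{b_\Lambda}\circ\Lambda,\qquad\text{so that}\quad dF_\Lambda=q_\Lambda\,d\Lambda .$$

By time change, $\mathrm T$ has distribution function $F=F_A$ on $[0,\tau]$. With $q=q_A$, its density is $f=\sigma^2q$. Hence

$$\sigma_t^2=f(t)/q(t)\qquad\text{whenever }A(t)>0.\tag{3}$$

Unlike (2), this relation is implicit, since $q$ depends on $\sigma$ through $b_A$.

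Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $v>0$, define

$$\Gamma(v,z)=2\big(1-\Phi(z/\sqrt v)\big),\qquad \psi(v,z)=\partial_v\Gamma(v,z)=z\,v^{-3/2}\varphi(z/\sqrt v).$$

Then $P_g=\Gamma(\cdot,g)$ and $p_g=\psi(\cdot,g)$. For $s\le t$, let $\Gamma_\Lambda(s,t)$ and $\psi_\Lambda(s,t)$ be the values of $\Gamma$ and $\psi$ at $(\Lambda(s,t),c(s,t))$. When $\Lambda(s,t)=0$, we set them to $1$ and $0$ respectively. On bounded measurable functions, define

$$\mathcal K_\Lambda y(t)=\int_0^t\psi_\Lambda(s,t)y(s)\,d\Lambda(s),\qquad \mathcal G_\Lambda y(t)=y(t)-\int_0^ty(s)\,d_s\Gamma_\Lambda(s,t),$$

$$\mathcal L_\Lambda=(I+\mathcal K_\Lambda)^{-1}\mathcal G_\Lambda .$$

The inverse exists by Lemma 1. The operator $\mathcal L_\Lambda$ linearizes the IFHT problem (Lemma 5). It is the identity when $\mu=0$.

## 3. Estimation

Let $\mathrm T_1,\dots,\mathrm T_n$ be independent copies of $\mathrm T$, and let $V_1,\dots,V_n\in(0,\infty]$ be censoring times with $G(t)=\mathbb P(V_i\ge t)$. For $t\le\tau$, we observe

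$$N(t)=\#\{i:\mathrm T_i\le t\wedge V_i\},\qquad Y(t)=\#\{i:\mathrm T_i\wedge V_i\ge t\}.$$

The Kaplan–Meier estimator $\widehat F_n$ and the estimator of $G$ are given by

$$d\widehat F_n(t)=\big(1-\widehat F_n(t-)\big)\frac{dN(t)}{Y(t)},\qquad \widehat G_n(t)=\frac{Y(t)}{n(1-\widehat F_n(t-))},$$

with $\widehat F_n(0)=0$. Without censoring, $\widehat F_n$ is the empirical distribution function.

**First step.** We fit a clock to the data on all intervals at once. For two distribution functions, let

$$d(F_1,F_2)=\sup_{0\le s\le t\le\tau}\Big|\sqrt{F_1(s,t)}-\sqrt{F_2(s,t)}\Big| .$$

Consider the criterion

$$J_n(\Lambda)=L(\Lambda)+\sqrt n\,\|F_\Lambda-\widehat F_n\|+\sqrt{n/\log n}\;d(F_\Lambda,\widehat F_n).$$

Let $\bar A_n$ be a measurably chosen clock with

$$J_n(\bar A_n)\le\inf_\Lambda J_n(\Lambda)+1,\tag{4}$$

and write $\bar F_n=F_{\bar A_n}$ and $\bar q_n=q_{\bar A_n}$. This step needs neither a bandwidth nor the value of $L$. Seeking a simple model that fits on many intervals simultaneously is in the spirit of Davies and Kovac (2004).

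A measurable choice exists. Consider the clocks $L^{-1}\int_0^t|\mu_s|ds+y(t)$, where $y$ is nondecreasing and piecewise linear, with knots in $\tau\mathbb Q$ and rational values there. Those in $\mathcal A_L$ form a countable dense subset of it, and $\Lambda\mapsto F_\Lambda$ is continuous on $\mathcal A_L$ by Proposition 1(a). We may therefore take the first of these clocks that satisfies (4).

**Second step.** Fix $t_0\in(0,\tau)$ with $A(t_0)>0$, and a delta-sequence $\delta_n$. The ratio and convolution estimators are

$$\widehat\sigma^{2,\mathrm{rat}}_t=\frac1{\bar q_n(t)}\int_0^\tau\delta_n(t-s)\,d\widehat F_n(s),\qquad \widehat\sigma^{2,\mathrm{con}}_t=\int_{t_0}^\tau\frac{\delta_n(t-s)}{\bar q_n(s)}\,d\widehat F_n(s).\tag{5}$$

Their respective centerings are

$$m_n(t)=\frac1{q(t)}\int_0^\tau\delta_n(t-s)f(s)\,ds,\qquad m_n(t)=\int_{t_0}^\tau\delta_n(t-s)\sigma_s^2\,ds.\tag{6}$$

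The ratio estimator is the analogue of that of KLP. The centering of the convolution estimator does not involve the drift.

**Cumulative quantities.** We apply a one-step correction, in the manner of Le Cam:

$$\widehat A_n=\bar A_n+\frac{\mathcal L_{\bar A_n}(\widehat F_n-\bar F_n)}{\bar q_n}\qquad\text{on }[t_0,\tau].\tag{7}$$

For $t_0\le T_-<T_+\le\tau$, let $S=\int_{T_-}^{T_+}k(\sigma_t^2)dt$. Divide $[T_-,T_+]$ into $M_n=\lceil n^{3/10}\rceil$ intervals $I_l$ of equal length $\Delta_n$, and write $y(I_l)$ for the increment of $y$ over $I_l$. With $\bar v_l=\bar A_n(I_l)/\Delta_n$, set

$$\widehat S_n=\sum_{l=1}^{M_n}\Big(k(\bar v_l)\Delta_n+k'(\bar v_l)\,(\widehat A_n-\bar A_n)(I_l)\Big).\tag{8}$$

Under the assumptions of the theorems below, all these statistics are defined with probability tending to one. We set them to zero otherwise.

## 4. Theory

We begin with the deterministic result on which the limit theory rests.

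**Proposition 1.** *Let $A_1,A_2\in\mathcal A_L$, and write $F_j=F_{A_j}$ and $q_j=q_{A_j}$.*

*(a) For a constant $C$ depending only on $g$ and $L$,*

$$C^{-1}\|F_2-F_1\|\le\|P_g\circ A_2-P_g\circ A_1\|\le C\|F_2-F_1\| .$$

*In particular, the law of the FHT determines the clock.*

*(b) Let $\theta_0>0$, $0<\varepsilon\le1/2$ and $d(F_1,F_2)\le\varepsilon$. For a constant $C$ depending only on $g$, $L$ and $\theta_0$, and all $s\le t$ with $A_1(s)\ge\theta_0$,*

$$|q_2(t)-q_1(t)|\le C\varepsilon\log(1/\varepsilon),\tag{9}$$

$$|A_2(s,t)-A_1(s,t)|\le C\varepsilon\log(1/\varepsilon)\big(A_1(s,t)^{1/2}+\varepsilon\big).\tag{10}$$

We now state the statistical assumptions.

**Assumption 1.** The function $\sigma^2$ is integrable on $[0,\tau]$, and $|\mu_t|\le L\sigma_t^2$ a.e. for some finite $L$.

The inequality is automatic when $\mu=0$. It also holds when $\mu$ is bounded and $\sigma^2$ is bounded away from zero.

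**Assumption 2.** The $V_i$ are i.i.d. and independent of the $\mathrm T_i$, and $G(\tau)>0$.

**Assumption 3.** We have $\int\delta_n=1$ and $\sup_n\int|\delta_n|<\infty$. For every $\lambda>0$,

$$\sup_{|u|\ge\lambda}|\delta_n(u)|+\int_{|u|\ge\lambda}|\delta_n(u)|\,du\to0 .$$

Moreover, $\alpha_n=\int\delta_n^2=o(n)$, and $\int|\delta_n|^{2+\nu}=o(n^{\nu/2}\alpha_n^{1+\nu/2})$ for some $\nu>0$.

These are the delta-sequence conditions of KLP, except that $\delta_n$ may take negative values. By the Cauchy–Schwarz inequality, they imply $\alpha_n\to\infty$.

The next theorem is our main result. When $\mu=0$ and $G=1$, its limits are those of Theorems 1 and 2 in KLP. We need no bias condition on an estimator of $F$, and one derivative of $k$ suffices instead of three.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold. Unless $\mu=0$, assume also that $\alpha_n/(\log n)^3\to\infty$. Let $t\in(t_0,\tau)$ be a continuity point of $\sigma^2$ and of $G$, with $\sigma_t^2>0$. Let $\widehat\sigma_t^2$ be either estimator in (5), with its centering $m_n(t)$ from (6). Then*

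$$\sqrt{\frac n{\alpha_n}}\big(\widehat\sigma_t^2-m_n(t)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\sigma_t^4}{f(t)G(t)}\Big).\tag{11}$$

*Suppose in addition that $\sqrt{n/\alpha_n}\,(m_n(t)-\sigma_t^2)\to0$. Then (11) holds with $\sigma_t^2$ in place of $m_n(t)$. Moreover, for every $k$ that is $C^1$ near $\sigma_t^2$ with $k'(\sigma_t^2)\ne0$, we have the feasible CLT*

$$\sqrt{\frac n{\alpha_n}\,\frac{\bar q_n(t)\,\widehat G_n(t)}{k'(\widehat\sigma_t^2)^2\,\widehat\sigma_t^2}}\;\big(k(\widehat\sigma_t^2)-k(\sigma_t^2)\big)\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{12}$$

For cumulative functions, Theorem 3 in KLP states the rate $\sqrt{n/\alpha_n}$. We do not rely on that statement: in the proof of their Proposition 2, the variance of a summand is given the factor $\Delta_n$ where $\Delta_n^2$ is required. We obtain the faster rate $\sqrt n$, familiar from integral functionals of a density (Bickel and Ritov, 1988). Let $\mathbb F$ be the continuous centered Gaussian process with

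$$\operatorname{Cov}(\mathbb F(s),\mathbb F(t))=(1-F(s))(1-F(t))\int_0^{s\wedge t}\frac{dF}{(1-F)^2G}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then, for the uniform norm on $[t_0,\tau]$,*

$$\sqrt n\,(\widehat A_n-A)\xrightarrow{\mathcal D}\mathbb A:=\frac{\mathcal L_A\mathbb F}{q}.$$

*If moreover $\sigma^2$ is positive and Lipschitz on $[T_-,T_+]$ and $k$ is $C^2$ on $(0,\infty)$, then*

$$\sqrt n\,(\widehat S_n-S)\xrightarrow{\mathcal D}\int_{T_-}^{T_+}k'(\sigma_t^2)\,d\mathbb A(t),$$

*a centered Gaussian variable defined by integration by parts.*

We turn to optimality. For $\beta>0$ and $B>1$, let $\Sigma$ be the set of functions $\sigma^2:[0,\tau]\to[1/B,B]$ with the following property: the derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, and the last of them is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $B$. Let $r$ be a bounded kernel supported in $[-1,1]$, with $\int r=1$ and $\int u^jr(u)du=0$ for integers $1\le j<\beta$.

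**Theorem 3.** *Let $\mu$ be bounded, let Assumption 2 hold and let $t\in(t_0,\tau)$. Put $h=n^{-1/(2\beta+1)}$ and $\delta_n(u)=r(u/h)/h$. Then*

$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{\sigma^2\in\Sigma}\mathbb P\big(|\widehat\sigma_t^{2,\mathrm{con}}-\sigma_t^2|\ge xh^\beta\big)=0 .$$

*Conversely, there is $x_0>0$ such that, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde\sigma^2}\ \sup_{\sigma^2\in\Sigma}\mathbb P\big(|\widetilde\sigma^2-\sigma_t^2|\ge x_0h^\beta\big)\ge1/4 .$$

Finally, the drift may be replaced by a sufficiently accurate estimate, obtained for instance from other observations of $X$. No independence from the hitting times is needed.

**Corollary 1.** *Theorem 1 remains true if the estimators are computed from a random drift $\widehat\mu_n$ with $|\widehat\mu_n-\mu|\le\kappa_n\sigma^2$ a.e. and $\kappa_n=O_{\mathbb P}(n^{-1/2})$, provided $\alpha_n/(\log n)^3\to\infty$.*

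## 5. Discussion

Some information on the drift is indispensable. The driftless process with clock $P_g^{-1}\circ F$ has the same FHT law as (1), so hitting times alone cannot separate $\mu$ from $\sigma$. An estimator based on (2) targets the variance of that process, which in general differs from $\sigma^2$.

The results also cover Ornstein–Uhlenbeck dynamics and moving boundaries. Let $dX_t=(\mu_t-\lambda_tX_t)dt+\sigma_tdW_t$ with $X_0=0$ and $\lambda$ known and integrable. Let $g_t$ be a known absolutely continuous boundary with $g_0>0$, and put $e_t=\exp\int_0^t\lambda_sds$. The process $e_t(X_t-g_t)+g_0$ reaches $g_0$ exactly when $X$ reaches the boundary. It has the form (1), with drift $e_t\mu_t-(e_tg_t)'$ and variance $e_t^2\sigma_t^2$. The theorems apply whenever these coefficients satisfy their assumptions.

We do not treat two-sided boundaries, random volatility or drifts that are nonlinear in the state. Nor do we characterize which laws $F$ can arise from a given drift. The first step (4) is a minimum-distance fit over an infinite-dimensional class. We make no claim about its computational cost and report no numerical study.

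## 6. Conclusion

With a known drift dominated by the variance, formula (2) is lost, but the IFHT problem remains stable. When $\alpha_n/(\log n)^3\to\infty$, estimating the implicit denominator in (3) has no effect on the pointwise limit law, with or without independent censoring. The same stability estimate yields the $\sqrt n$ theory of Theorem 2 and the upper bound in Theorem 3.

## References

Barlow, R. E. and van Zwet, W. R. (1969). Asymptotic properties of isotonic estimators for the generalized failure rate function. Part I. Report ORC 69-5, University of California, Berkeley.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50** 381–393.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35** 735–763.

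Borovkov, K. and Novikov, A. (2005). Explicit bounds for approximation rates of boundary crossing probabilities for the Wiener process. *J. Appl. Probab.* **42** 82–92.

Brigo, D. and Tarenghi, M. (2004). Credit default swap calibration and equity swap valuation under counterparty risk with a tractable structural model. arXiv:0912.3028.

Buonocore, A., Nobile, A. G. and Ricciardi, L. M. (1987). A new integral equation for the evaluation of first-passage-time probability densities. *Adv. Appl. Probab.* **19** 784–800.

Chen, X., Cheng, L., Chadam, J. and Saunders, D. (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Ann. Appl. Probab.* **21** 1663–1693.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

Davis, M. H. A. and Pistorius, M. R. (2015). Explicit solution of an inverse first-passage time problem for Lévy processes and counterparty credit risk. *Ann. Appl. Probab.* **25** 2383–2415.

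Downes, A. N. and Borovkov, K. (2008). First passage densities and boundary crossing probabilities for diffusion processes. *Methodol. Comput. Appl. Probab.* **10** 621–644.

Gassiat, P., Mijatović, A. and Oberhauser, H. (2015). An integral equation for Root's barrier and the generation of Brownian increments. *Ann. Appl. Probab.* **25** 2039–2065.

Gill, R. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11** 49–58.

Henry, D. (1981). *Geometric Theory of Semilinear Parabolic Equations.* Springer.

Kikuchi, J. K., Li, C. Y. and Potiron, Y. Nonparametric estimation of hitting-time variance. Manuscript.

Lee, J. (2018). First passage time densities through Hölder curves. *ALEA* **15** 837–849.

Lo, S. H., Mack, Y. P. and Wang, J. L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan–Meier estimator. *Probab. Theory Related Fields* **80** 461–473.

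Peskir, G. (2002). On integral equations arising in the first-passage problem for Brownian motion. *J. Integral Equations Appl.* **14** 397–423.

Potiron, Y. (2023). First passage time and inverse problem for continuous local martingales. Working paper.

Root, D. H. (1969). The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.* **40** 715–718.

Vrins, F. and Brigo, D. (2026). Exact calibration of structural models via time-change. arXiv:2609.12666.

Watson, G. S. and Leadbetter, M. R. (1964). Hazard analysis II. *Sankhyā A* **26** 101–116.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** 251–282.

Zucca, C. and Sacerdote, L. (2009). On the inverse first-passage-time problem for a Wiener process. *Ann. Appl. Probab.* **19** 1319–1346.

---

**SUPPLEMENTARY MATERIAL**

## 7. Proofs

Unless stated otherwise, $C$ denotes a positive constant depending only on $g$, $L$, $\theta_0$ and $G(\tau)$. We write $x\asymp y$ for $y/C\le x\le Cy$.

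### 7.1. Lipschitz boundaries

On the convex cone $\{|z|\le Lv\}$, direct differentiation gives

$$|\psi|+|\partial_z\Gamma|\le Cv^{-1/2},\qquad|\partial_v\psi|+|\partial_z\psi|\le Cv^{-3/2},\tag{13}$$

and $\Gamma\to1$ at the vertex. For $\Lambda\in\mathcal A_L$, the point $(\Lambda(s,t),c(s,t))$ lies in this cone. Hence $\Gamma_\Lambda$ is continuous, $|\psi_\Lambda(s,t)|\le C\Lambda(s,t)^{-1/2}$, and, where $\Lambda(s,t)>0$,

$$|d_s\Gamma_\Lambda(s,t)|\le C\Lambda(s,t)^{-1/2}d\Lambda(s),\qquad|d_s\psi_\Lambda(s,t)|\le C\Lambda(s,t)^{-3/2}d\Lambda(s).\tag{14}$$

The density $p_g$ is increasing near zero, and positive and continuous on $(0,L]$. Thus

$$p_g(u)\le Cp_g(\theta)\qquad\text{for }u\le\theta\le L.\tag{15}$$

The first lemma is the singular Gronwall inequality of Henry (1981, Lemma 7.1.1), after a time change.

**Lemma 1.** *Let $\Lambda$ be continuous and nondecreasing with values in $[0,L]$, and put $\mathcal Iy(t)=\int_0^t\Lambda(s,t)^{-1/2}y(s)\,d\Lambda(s)$. Let $w\ge0$. If $y$ is $d\Lambda$-integrable and $0\le y\le w+C\mathcal Iy$, then*

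$$y(t)\le w(t)+C'\mathcal Iw(t)\le C''\sup_{s\le t}w(s).$$

*If $\Lambda\in\mathcal A_L$, then $I+\mathcal K_\Lambda$ is invertible on bounded measurable functions, and*

$$|(I+\mathcal K_\Lambda)^{-1}y|\le|y|+C\mathcal I|y|.\tag{16}$$

*Proof.* By the beta integral, $\mathcal I^j$ has kernel $\pi^{j/2}\Lambda(s,t)^{j/2-1}/(j/2-1)!$. Hence the kernel of $\sum_{j\ge1}C^j\mathcal I^j$ is at most $C'\Lambda(s,t)^{-1/2}$, and $C^j\mathcal I^jy\to0$ for integrable $y$. The first claim follows by iteration and the second from the Neumann series. □

The next two lemmas are variants of known estimates; compare Downes and Borovkov (2008), Lee (2018) and Borovkov and Novikov (2005). We prove the uniform versions that we need.

**Lemma 2.** *Let $b$ be $L$-Lipschitz with $b(0)=g$. Then $P_b$ has a continuous density on $[0,L]$. For $0<\theta\le L$,*

$$\Gamma(\theta,b(\theta))=\int_0^\theta\Gamma(\theta-u,b(u,\theta))\,p_b(u)\,du,\tag{17}$$

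$$p_b(\theta)=\psi(\theta,b(\theta))-\int_0^\theta\psi(\theta-u,b(u,\theta))\,p_b(u)\,du.\tag{18}$$

*Moreover, $p_b\asymp p_g$ and $|p_b(\theta')-p_b(\theta)|\le C|\theta'-\theta|^{1/2}$ on $[0,L]$, and $1-P_b(L)\ge1/C$.*

*Proof.* We use two published facts (Peskir, 2002; see also Buonocore, Nobile and Ricciardi, 1987). Equation (17), with $dP_b(u)$ in place of $p_b(u)du$, holds for every continuous $b$ with $b(0)>0$. If $b$ is also smooth, then $P_b$ has a continuous density on $(0,\infty)$ satisfying (18).

Suppose first that $b$ is smooth. Since $b(\theta)^2\ge g^2-2gL\theta$, we have $|\psi(\theta,b(\theta))|\le Cp_g(\theta)$. Then (18), (13), (15) and Lemma 1 give $p_b\le Cp_g\le C$.

The function $\theta\mapsto\psi(\theta,b(\theta))$ is $C$-Lipschitz. For $u<\theta<\theta'$, (13) shows that the kernel in (18) changes by at most $C[(\theta-u)^{-1/2}-(\theta'-u)^{-1/2}]$ when $\theta$ is replaced by $\theta'$. Integrating over $u\in[0,\theta]$ and adding the contribution of $[\theta,\theta']$ gives the Hölder bound.

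For general $b$, take smooth $L$-Lipschitz $b_j$ with $b_j(0)=g$ and $b_j'\to b'$ in $L^2[0,L]$. By the Cameron–Martin theorem, $P_{b_j}\to P_b$ on $[0,L]$. By the Arzelà–Ascoli theorem, a subsequence of $p_{b_j}$ converges uniformly. Its limit is a density of $P_b$. It inherits both bounds and, by dominated convergence, equation (18).

It remains to prove the lower bounds. For small $\theta$, we have $\psi(\theta,b(\theta))\ge p_g(\theta)/C$, while the integral in (18) is at most $C\sqrt\theta\,p_g(\theta)$ in absolute value. Thus $p_b\ge p_g/C$ on some $(0,\theta_*]$. Both $C$ and $\theta_*$ can be chosen uniformly over starting levels in $[g/2,2g]$.

By the Cameron–Martin formula and symmetry,

$$\mathbb P\Big(\sup_{u\le L}|W_u-b(u)+g|\le g/2\Big)\ge e^{-L^3/2}\,\mathbb P\Big(\sup_{u\le L}|W_u|\le g/2\Big).$$

Inside this tube, $b-W\in[g/2,2g]$. This proves $1-P_b(L)\ge1/C$.

For $\theta_*\le\theta<L$, apply the Markov property at time $\theta-\theta_*/2$, on the event that $W$ has stayed in the tube until then. The small-time bound gives $P_b(\theta,\theta+x)\ge x/C$ for small $x>0$. Hence $p_b\ge1/C$ on $[\theta_*,L]$. □

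After the time change, (17) and (18) become, for $\Lambda\in\mathcal A_L$ and $\Lambda(t)>0$,

$$\Gamma(\Lambda(t),c(t))=\int_0^t\Gamma_\Lambda(s,t)\,dF_\Lambda(s),\tag{19}$$

$$q_\Lambda(t)=\psi(\Lambda(t),c(t))-\int_0^t\psi_\Lambda(s,t)\,dF_\Lambda(s).\tag{20}$$

**Lemma 3.** *For $b_1,b_2$ as in Lemma 2 and $\theta\le L$,*

$$|P_{b_1}(\theta)-P_{b_2}(\theta)|\le C\int_0^\theta|b_2(u)-b_1(u)|\,p_g(u)\,(\theta-u)^{-1/2}du .$$

*Proof.* For $x>0$ and $v\le L$, the Bachelier–Lévy formula shows that $W$ stays below $u\mapsto x+Lu$ on $[0,v]$ with probability

$$\Phi\Big(\frac{Lv+x}{\sqrt v}\Big)-e^{-2Lx}\,\Phi\Big(\frac{Lv-x}{\sqrt v}\Big)\le Cxv^{-1/2}.$$

The difference $P_{b_1}(\theta)-P_{b_2}(\theta)$ is at most the probability that $W$ hits $b_1$ but not $b_2$ by time $\theta$. Condition on the time $u$ at which $b_1$ is hit. Apply the display with $x=b_2(u)-b_1(u)$ and $v=\theta-u$, and use $p_{b_1}\le Cp_g$. Then exchange $b_1$ and $b_2$. □

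### 7.2. Stability

For two clocks $A_1,A_2\in\mathcal A_L$, an index $j$ stands for $A_j$. We put

$$D=A_2-A_1,\qquad E=F_2-F_1,\qquad H=A_1+A_2 .$$

*Proof of Proposition 1(a).* Let $\underline A=\min(A_1,A_2)$ and $Z=|P_g\circ A_2-P_g\circ A_1|$. Since $b_1(A_1(s))=b_2(A_2(s))$, we have

$$|b_2(\underline A(s))-b_1(\underline A(s))|\le L|D(s)|.$$

By (15), $p_g(\underline A(s))|D(s)|\le CZ(s)$. Lemma 3 with the substitution $u=\underline A(s)$ therefore yields

$$|P_{b_1}(\underline A(t))-P_{b_2}(\underline A(t))|\le C\,\mathcal IZ(t),$$

where $\mathcal I$ is the operator of Lemma 1 for $\underline A$.

Let $A_j(t)$ be the larger of the two clocks at $t$. Then $|E(t)|$ differs from $P_{b_j}(A_j(t))-P_{b_j}(\underline A(t))$ by at most the left side above. By Lemma 2, this increment of $P_{b_j}$ is $\asymp Z(t)$. Hence

$$|E|\le CZ+C\mathcal IZ,\qquad Z\le C|E|+C\mathcal IZ .$$

Lemma 1 completes the proof. □

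We record two consequences. First, $\|D\|\to0$ as $\|E\|\to0$, uniformly over $\mathcal A_L$. Also, $|D|\le C\|E\|$ wherever $A_1$ exceeds a fixed positive level, with $C$ depending on that level. Second,

$$\int_0^t|D|\,dF_1\le C\|E\|\,H(t).\tag{21}$$

To prove (21), write $|D(s)|$ as the length of the set of $\theta$ between $A_1(s)$ and $A_2(s)$. Such a $\theta$ satisfies $|P_g(A_1(s))-P_g(\theta)|\le C\|E\|$. For fixed $\theta$, the set of these $s$ has $dF_1$-measure at most $C\|E\|$, because $dF_1\le C\,d(P_g\circ A_1)$. Now integrate over $\theta\in[0,H(t)]$.

*Proof of Proposition 1(b).* The $q_j$ and $A_j$ are bounded, so we may assume that $\varepsilon$ is small. Put $\ell=\log(1/\varepsilon)$. The hypothesis and the bound $dF_j\le C\,dA_j$ give

$$\|E\|\le2\varepsilon,\qquad|E(s,t)|\le C\min\big(\varepsilon H(s,t)^{1/2},\,H(s,t)\big).\tag{22}$$

*Step 1: comparison of the clocks.* Let $I_0=\{t:A_1(t)\ge\theta_0/4\}$. On $I_0$, part (a) and Lemma 2 give $|D|\le C\varepsilon$, $A_2\ge\theta_0/8$ and $q_1\asymp q_2\asymp1$. For $[s,t]\subset I_0$, we thus have $F_j(s,t)\asymp A_j(s,t)$. Since $d(F_1,F_2)\le\varepsilon$, it follows that

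$$H(s,t)\le C\big(A_j(s,t)+\varepsilon^2\big),\qquad j=1,2.\tag{23}$$

Let $u_0=K\varepsilon^2$ for a sufficiently large constant $K$. Then

$$A_1(s,t)\asymp A_2(s,t)\asymp H(s,t)\qquad\text{if }A_1(t)\ge\theta_0/2\text{ and }A_1(s,t)\ge u_0.\tag{24}$$

For $s\in I_0$, this follows from (23). For $s\notin I_0$, both increments are at most $L$, and they are at least the increments over $[\min I_0,t]$, which exceed $1/C$.

*Step 2: increments of $D$.* On $I_0$,

$$dD=\frac{dE}{q_2}+\Big(\frac1{q_2}-\frac1{q_1}\Big)dF_1 .$$

We bound the integral of the first term by a dyadic version of the argument of Young (1936). Let $[s,t]\subset I_0$ and $u=H(s,t)$. Let $\Sigma_i$ be the left-point Riemann sum for $\int_s^tdE/q_2$ along nested partitions into $2^i$ intervals of equal $H$-increment. By Lemma 2, $1/q_2$ varies by at most $C(u2^{-i})^{1/2}$ on each interval. With (22), this gives $|\Sigma_0|\le C\varepsilon\sqrt u$ and

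$$|\Sigma_{i+1}-\Sigma_i|\le Cu\min\big(\varepsilon,(u2^{-i})^{1/2}\big).$$

These bounds add up to at most $Cu\varepsilon\ell$, and $\Sigma_i$ converges to the integral. Therefore

$$|D(s,t)|\le C\varepsilon H(s,t)^{1/2}+CH(s,t)\Big(\varepsilon\ell+\sup_{[s,t]}|q_2-q_1|\Big).\tag{25}$$

*Step 3: the difference $q_2-q_1$.* Let $Q(\theta)=\sup\{|q_2(t)-q_1(t)|:A_1(t)\ge\theta\}$. Take $\theta\ge\theta_0/2$, $0<\omega\le\theta_0$ and $t$ with $A_1(t)\ge\theta+\omega$. Choose $s_0$ with $A_1(s_0,t)=u_0$. Writing $\psi_j=\psi_j(\cdot,t)$, we obtain from (20)

$$\begin{aligned}q_2(t)-q_1(t)={}&\big[\psi(A_2(t),c(t))-\psi(A_1(t),c(t))\big]+\Big[\int_{s_0}^t\psi_1\,dF_1-\int_{s_0}^t\psi_2\,dF_2\Big]\\&-\int_0^{s_0}\psi_2\,dE-\int_0^{s_0}(\psi_2-\psi_1)\,dF_1 .\end{aligned}$$

We bound the four terms in absolute value. The first is at most $C|D(t)|\le C\varepsilon$. The second is at most $CH(s_0,t)^{1/2}\le C\varepsilon$.

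In the third, integrate by parts with the primitive $s\mapsto E(s)-E(t)$. By (22) and (24), this primitive is bounded by $C\varepsilon A_2(s,t)^{1/2}$ on $[0,s_0]$. The boundary terms are then at most $C\varepsilon$. By (14) and (24), the remaining integral is at most

$$C\varepsilon\int_{u_0/C}^L\frac{du}u\le C\varepsilon\ell .$$

In the fourth, (13) and (24) give $|\psi_2-\psi_1|\le CA_1(s,t)^{-3/2}|D(s,t)|$. By (21), the range $A_1(s,t)>\omega$ contributes at most $C\varepsilon\omega^{-3/2}$. By (24) and (25), the range $u_0\le A_1(s,t)\le\omega$, if nonempty, contributes at most

$$C\int_{u_0}^\omega u^{-3/2}\Big(\varepsilon\sqrt u+u\big(\varepsilon\ell+Q(\theta)\big)\Big)du\le C\varepsilon\ell+C\sqrt\omega\,Q(\theta).$$

Altogether, for a constant $C_0$,

$$Q(\theta+\omega)\le C_0\sqrt\omega\,Q(\theta)+C\varepsilon\ell+C\varepsilon\omega^{-3/2}.\tag{26}$$

*Step 4: absorption.* Fix $0<\omega_0\le\theta_0/4$ with $C_0\sqrt{\omega_0}\le1/4$. Put $\omega_i=2^{-i}\omega_0$ and $\theta_{i+1}=\theta_i-\omega_i$, so that $\theta_i\ge\theta_0/2$ for all $i$. By (26),

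$$Q(\theta_i)\le\tfrac14Q(\theta_{i+1})+C\varepsilon\ell+C\varepsilon\,2^{3i/2}.$$

Since $Q$ is bounded and $2^{3/2}<4$, iteration gives $Q(\theta_0)\le C\varepsilon\ell$. This is (9). Inserting it into (25) and using (23) gives (10). □

### 7.3. The pointwise CLT

We use two published results on the Kaplan–Meier estimator. They apply because $F$ is continuous, $G(\tau)>0$ and, by Lemma 2, $1-F(\tau)\ge1/C$. The inequality of Bitouzé, Laurent and Massart (1999) implies that, for an absolute constant $c_0$,

$$\mathbb P\big(\sqrt n\,G(\tau)\|\widehat F_n-F\|>x\big)\le2.5\,e^{-2x^2+c_0x}.\tag{27}$$

Moreover, $\sqrt n(\widehat F_n-F)\xrightarrow{\mathcal D}\mathbb F$ for the uniform norm on $[0,\tau]$ (Gill, 1983).

Define $F_n^*(t)=\int_0^tdN/(nG)$. This is an average of i.i.d. terms with mean $F(t)$, and $d\widehat F_n=(G/\widehat G_n)\,dF_n^*$.

**Lemma 4.** *Under Assumptions 1 and 2,*

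$$\|G/\widehat G_n-1\|=O_{\mathbb P}(n^{-1/2}),\qquad J_n(A)=O_{\mathbb P}(1),$$

$$\sup_{[t_0,\tau]}|\bar q_n-q|=O_{\mathbb P}\big(n^{-1/2}(\log n)^{3/2}\big).$$

*If $\mu=0$, the last bound holds without the logarithm. All bounds are uniform over $A\in\mathcal A_L$ with $A(t_0)\ge\theta_0$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|Y/n-(1-F)G\|=O_{\mathbb P}(n^{-1/2})$. Together with (27), this proves the first bound. Since $F_n^*\le1/G(\tau)$, we also get $d(\widehat F_n,F_n^*)=O_{\mathbb P}(n^{-1/2})$.

The summands of $F_n^*(s,t)$ are bounded by $1/G(\tau)$ and have variance at most $F(s,t)/G(\tau)$. Divide $[0,\tau]$ into at most $n$ cells of $F$-mass at most $1/n$, and put $a_n=(\log n)/n$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$,

$$|F_n^*(s,t)-F(s,t)|\le C\big(\sqrt{a_nF(s,t)}+a_n\big)$$

for all cell endpoints $s\le t$. By monotonicity, the bound extends to all $s\le t$ with a larger $C$.

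Use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ when $y=F(s,t)\ge a_n$, and $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$ otherwise. This gives $d(F_n^*,F)\le C\sqrt{a_n}$ on the same event. With (27), we obtain $J_n(A)=O_{\mathbb P}(1)$.

For an integer $K$, (4) shows that on the event $\{J_n(A)\le K-1\}$,

$$A,\bar A_n\in\mathcal A_K,\qquad\|\bar F_n-F\|\le2Kn^{-1/2},\qquad d(\bar F_n,F)\le2K\sqrt{a_n}.\tag{28}$$

The bound on $\bar q_n-q$ now follows from (9). If $\mu=0$, then $\bar q_n-q=p_g\circ\bar A_n-p_g\circ A$, and Proposition 1(a) suffices. □

*Proof of Theorem 1.* For the ratio estimator, let $w(s)=1/q(t)$. For the convolution estimator, let $w(s)=1/q(s)$ on $[t_0,\tau]$ and $w(s)=0$ elsewhere. In both cases $w$ is bounded and continuous at $t$, with $w(t)=1/q(t)$. By Lemma 4,

$$\Big|\widehat\sigma_t^2-\int_0^\tau\delta_n(t-s)w(s)\,dF_n^*(s)\Big|\le\xi_n\int_0^\tau|\delta_n(t-s)|\,w(s)\,dF_n^*(s),\tag{29}$$

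where $\xi_n=O_{\mathbb P}(n^{-1/2}(\log n)^{3/2})$, or $\xi_n=O_{\mathbb P}(n^{-1/2})$ if $\mu=0$.

The function $f=\sigma^2q$ is integrable and continuous at $t$. By Assumption 3, the integral on the right of (29) therefore has bounded mean. So the right side is $o_{\mathbb P}(\sqrt{\alpha_n/n})$.

The integral on the left of (29) is the average of the i.i.d. variables

$$\zeta_i=\delta_n(t-\mathrm T_i)\,\frac{w(\mathrm T_i)}{G(\mathrm T_i)}\,\mathbf 1_{\{\mathrm T_i\le V_i\wedge\tau\}} .$$

Their mean is $m_n(t)=O(1)$. Split the integrals for their moments at $|s-t|=\lambda$, apply Assumption 3, and take $\lambda$ small. This gives

$$\frac{\mathbb E\zeta_i^2}{\alpha_n}=\frac1{\alpha_n}\int_0^\tau\delta_n^2(t-s)\frac{w^2f}{G}(s)\,ds\to\frac{f(t)}{q(t)^2G(t)}=\frac{\sigma_t^4}{f(t)G(t)},$$

$$\mathbb E|\zeta_i|^{2+\nu}=O\Big(1+\int|\delta_n|^{2+\nu}\Big)=o\big(n^{\nu/2}\alpha_n^{1+\nu/2}\big).$$

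Lyapunov's theorem yields (11).

Under the bias condition, $m_n(t)$ may be replaced by $\sigma_t^2$, and $\widehat\sigma_t^2$ is consistent because $\alpha_n=o(n)$. The limiting variance equals $\sigma_t^2/(q(t)G(t))$. Thus (12) follows from Lemma 4, the delta method and Slutsky's lemma. □

### 7.4. Cumulative quantities

**Lemma 5.** *Fix $L$, $K$ and $\theta_0>0$. Put $\eta=Kn^{-1/2}$ and $\varepsilon=\eta\sqrt{\log n}$. Uniformly over $A_1,A_2\in\mathcal A_L$ with $\|E\|\le\eta$ and $d(F_1,F_2)\le\varepsilon$,*

$$\sup_{t:\,A_1(t)\ge\theta_0}|q_1(t)D(t)-\mathcal L_1E(t)|=o(\eta).$$

*Proof.* Let $\rho=(I+\mathcal K_1)(q_1D)-\mathcal G_1E$, so that $q_1D-\mathcal L_1E=(I+\mathcal K_1)^{-1}\rho$. Fix $0<a<\theta_0/4$, and choose $s_1,s_2$ with $A_1(s_1)=a$ and $A_1(s_2)=2a$. Below, $C$ does not depend on $a$, whereas $C_a$ and the terms $O(\cdot)$ and $o(\cdot)$ may. By Proposition 1(a), $\|D\|=o(1)$, and $|D|\le C_a\eta$ on $[s_1,\tau]$.

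*Early times.* By (14), $|\mathcal G_1E|\le C\eta$. Fubini's theorem and (21) then give

$$\int_0^{s_2}|\rho|\,dA_1\le C\int_0^{s_2}|D|\,dF_1+Ca\eta\le Ca\eta+o(\eta).\tag{30}$$

*Later times.* Let $t\ge s_2$ and $\gamma(s)=\Gamma_2(s,t)-\Gamma_1(s,t)$. Subtract the two instances of (19), and use (20) for $A_1$. This gives $\rho(t)=\rho_1+\rho_2+\rho_3$, where

$$\rho_1=\psi(A_1(t),c(t))D(t)-\Gamma(A_2(t),c(t))+\Gamma(A_1(t),c(t)),$$

$$\rho_2=\int_0^t\big[\gamma(s)-\psi_1(s,t)D(s,t)\big]dF_1(s),\qquad\rho_3=\int_0^t\gamma\,dE .$$

Taylor's formula gives $\rho_1=O(\eta^2)$. By (13), we always have $|\gamma(s)|\le C|D(s,t)|^{1/2}$.

Consider $\rho_2$. When $|D(s,t)|\le A_1(s,t)/2$, its integrand is bounded by $CD(s,t)^2A_1(s,t)^{-3/2}$, again by (13). For large $n$ this applies on $[0,s_1]$, whose contribution is by (21) at most

$$Ca^{-3/2}\|D\|\int_0^{s_1}\big(|D(t)|+|D(s)|\big)dF_1(s)=o(\eta).$$

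On $[s_1,t]$, we have $|D(s,t)|\le2C_a\eta$. Put $u=A_1(s,t)$. The integrand is $O(\eta^2u^{-3/2})$ for $u\ge4C_a\eta$, and $O(\eta^{1/2}+\eta u^{-1/2})$ for smaller $u$. Both ranges contribute $O(\eta^{3/2})$. Hence $\rho_2=o(\eta)$.

Consider $\rho_3$. By (14), the variation of $\gamma$ on any $[s,s']\subset[0,t]$ is at most $CH(s,s')^{1/2}$. Integration by parts gives

$$\Big|\int_0^{s_1}\gamma\,dE\Big|\le\eta\big(|\gamma(s_1)|+CH(s_1)^{1/2}\big)\le C\sqrt a\,\eta+o(\eta).$$

Divide $[s_1,t]$ into $j=\lceil\eta^{-1/2}\rceil$ intervals of equal $H$-increment. By (22), $E$ oscillates by at most $C\varepsilon j^{-1/2}$ on each. Integrating by parts on each interval, we find

$$\Big|\int_{s_1}^t\gamma\,dE\Big|\le C\varepsilon j^{-1/2}\Big(j\sup_{[s_1,t]}|\gamma|+1\Big)=O(\varepsilon\eta^{1/4})=o(\eta).$$

Thus $\sup_{[s_2,\tau]}|\rho|\le C\sqrt a\,\eta+o(\eta)$.

*Conclusion.* If $A_1(t)\ge\theta_0$, then $A_1(s,t)\ge\theta_0/2$ for $s\le s_2$. By (16), (30) and the last bound,

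$$|(I+\mathcal K_1)^{-1}\rho(t)|\le C\sqrt a\,\eta+o(\eta).$$

Let $n\to\infty$ and then $a\to0$. □

**Lemma 6.** *Let $\Lambda_j\to\Lambda$ uniformly in $\mathcal A_L$. Let $y_j\to y$ uniformly, where the $y_j$ are bounded and measurable, and $y$ is continuous with $y(0)=0$. Then $\mathcal L_\Lambda y$ is continuous and $\|\mathcal L_{\Lambda_j}y_j-\mathcal L_\Lambda y\|\to0$.*

*Proof.* The operators $\mathcal G_\Lambda$ and $(I+\mathcal K_\Lambda)^{-1}$ are bounded uniformly over $\mathcal A_L$, so we may take $y_j=y$.

If $y$ is $C^1$, then $\mathcal G_\Lambda y(t)=\int_0^t\Gamma_\Lambda(s,t)y'(s)ds$ is continuous. Also, $\mathcal G_{\Lambda_j}y\to\mathcal G_\Lambda y$ uniformly, because $|\Gamma_{\Lambda_j}-\Gamma_\Lambda|\le C\|\Lambda_j-\Lambda\|^{1/2}$. Both properties extend to continuous $y$ by density.

Let $z$ be continuous. Multiply the kernel of $\mathcal K_\Lambda$ by $\chi(\Lambda(s,t))$, where $\chi$ is continuous with values in $[0,1]$, vanishes on $(-\infty,u]$ and equals one on $[2u,\infty)$. This changes $\mathcal K_\Lambda z$ by at most $C\sqrt u\,\|z\|$, uniformly over $\mathcal A_L$. The truncated kernel is continuous on $[0,\tau]^2$ and depends continuously on $\Lambda$ in the uniform norm. Since $d\Lambda_j\to d\Lambda$ weakly, the truncated integrals converge uniformly in $t$. Letting $u\to0$ shows that $\mathcal K_\Lambda z$ is continuous and that $\mathcal K_{\Lambda_j}z\to\mathcal K_\Lambda z$ uniformly.

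By the Neumann series, $z=\mathcal L_\Lambda y$ is continuous. Finally,

$$\mathcal L_{\Lambda_j}y-z=(I+\mathcal K_{\Lambda_j})^{-1}\big[(\mathcal G_{\Lambda_j}-\mathcal G_\Lambda)y-(\mathcal K_{\Lambda_j}-\mathcal K_\Lambda)z\big]\to0 .\qquad\square$$

*Proof of Theorem 2.* By Lemma 4, it suffices to work on the event where (28) holds, for each fixed large $K$. There $\|\bar A_n-A\|\to0$. Apply Lemma 5 with $(A_1,A_2)=(\bar A_n,A)$ and $\theta_0=A(t_0)/2$. Uniformly on $[t_0,\tau]$,

$$A-\bar A_n=\frac{\mathcal L_{\bar A_n}(F-\bar F_n)}{\bar q_n}+o_{\mathbb P}(n^{-1/2}).$$

Combining this with (7) gives

$$\sqrt n\,(\widehat A_n-A)=\frac{\mathcal L_{\bar A_n}\big(\sqrt n(\widehat F_n-F)\big)}{\bar q_n}+o_{\mathbb P}(1).$$

The first claim follows from the Kaplan–Meier CLT, Lemmas 4 and 6, and the continuous mapping theorem.

For the second claim, let $v_l=A(I_l)/\Delta_n$. These numbers lie in a fixed compact subset of $(0,\infty)$. By (10),

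$$e_n:=\max_l|\bar v_l-v_l|=O_{\mathbb P}\big(n^{-7/20}(\log n)^{3/2}\big).$$

Taylor's formula gives, uniformly in $l$,

$$k(\bar v_l)\Delta_n+k'(\bar v_l)(A-\bar A_n)(I_l)=k(v_l)\Delta_n+O_{\mathbb P}(\Delta_ne_n^2).$$

Since $\sigma^2$ is Lipschitz and has mean $v_l$ on $I_l$, it also gives

$$\int_{I_l}k(\sigma_t^2)\,dt=k(v_l)\Delta_n+O(\Delta_n^3).$$

Summing over $l$ in (8), we obtain

$$\widehat S_n-S=\sum_lk'(v_l)(\widehat A_n-A)(I_l)+O_{\mathbb P}\big(e_n^2+\Delta_n^2+M_ne_nn^{-1/2}\big).$$

The last error comes from replacing $k'(\bar v_l)$ by $k'(v_l)$. All three errors are $o_{\mathbb P}(n^{-1/2})$.

The variation of $l\mapsto k'(v_l)$ is bounded in $n$. By summation by parts, the linear maps $y\mapsto\sum_lk'(v_l)y(I_l)$ are therefore uniformly bounded for the uniform norm. For continuous $y$, they converge to $\int_{T_-}^{T_+}k'(\sigma_t^2)\,dy(t)$. The extended continuous mapping theorem completes the proof. □

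### 7.5. Optimality and estimated drift

*Proof of Theorem 3.* Here constants may also depend on $B$, $\beta$, $r$, $\tau$ and $t$. All clocks arising from $\Sigma$ lie in a single $\mathcal A_L$ and satisfy $A(t_0)\ge t_0/B$ and $f\le C$.

By the uniformity in Lemma 4, the right side of (29) is $o_{\mathbb P}(h^\beta)$ uniformly over $\Sigma$. The average of the $\zeta_i$ has variance at most $C/(nh)=Ch^{2\beta}$. Taylor's formula gives $|m_n(t)-\sigma_t^2|\le Ch^\beta$ for large $n$. This proves the upper bound.

For the lower bound, fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Let $A_1(s)=s$, and let $A_2$ be the clock with variance

$$a(s)=1+\lambda h^\beta\chi\big((s-t)/h\big).$$

For small $\lambda>0$, both variances lie in $\Sigma$. For large $n$, the two models coincide on $[0,t/2]$. Moreover,

$$|D(s,s')|\le C\lambda h^\beta\min(s'-s,h).$$

By (20), with $\psi_j=\psi_j(s,s')$,

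$$(I+\mathcal K_1)(q_2-q_1)(s')=\psi(A_2(s'),c(s'))-\psi(s',c(s'))-\int_0^{s'}\big[(\psi_2-\psi_1)+\psi_2\,(a(s)-1)\big]q_2(s)\,ds .$$

By (13), the right side is bounded in absolute value by

$$C\lambda h^\beta\Big(h+\int_0^\infty u^{-3/2}\min(u,h)\,du+\int_0^{2h}u^{-1/2}du\Big)\le C\lambda h^{\beta+1/2}.$$

Then (16) gives $\|q_2-q_1\|\le C\lambda h^{\beta+1/2}$. The densities $f_1=q_1$ and $f_2=aq_2$ therefore satisfy

$$\int_0^\tau(f_2-f_1)^2\le C\lambda^2h^{2\beta+1}=C\lambda^2/n .$$

They agree on $[0,t/2]$. By Lemma 2, $f_1\ge1/C$ on $[t/2,\tau]$ and $1-F_1(\tau)\ge1/C$. Hence the $\chi^2$-divergence between the two laws of $\mathrm T$ on $[0,\tau]\cup\{\infty\}$ is at most $C\lambda^2/n$.

For small $\lambda$, the laws of the two samples are thus within total variation distance $1/2$. Independent censoring cannot increase this distance. The two values of $\sigma_t^2$ differ by $\lambda h^\beta$, so Le Cam's two-point argument gives the claim with $x_0=\lambda/2$. □

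*Proof of Corollary 1.* Let $A\in\mathcal A_L$, and work on the event $\{\kappa_n\le1\}$. Then $A$ belongs to the class $\mathcal A_{L+1}$ built from $\widehat\mu_n$. Let $b^\circ$, $F^\circ$ and $q^\circ$ be the objects attached to $A$ under that drift, and let $b=b_A$. The function $b^\circ-b$ is $\kappa_n$-Lipschitz and vanishes at zero.

For $|z-g|\le(L+1)\theta$, we have $|\partial_z\psi(\theta,z)|\le Cp_g(\theta)/\theta$. So the free terms of (18) for $b^\circ$ and $b$ differ by at most $C\kappa_np_g(\theta)$. By (13), the kernels differ by at most $C\kappa_n(\theta-u)^{-1/2}$. Lemmas 1 and 2 and (15) give $|p_{b^\circ}-p_b|\le C\kappa_np_b$. Consequently,

$$\|q^\circ-q\|+\|F^\circ-F\|+d(F^\circ,F)\le C\kappa_n .$$

The criterion built from $\widehat\mu_n$ therefore still satisfies $J_n(A)=O_{\mathbb P}(1)$. The constants in Proposition 1 do not depend on the drift. As in Lemma 4, we obtain

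$$\sup_{[t_0,\tau]}|\bar q_n-q^\circ|=O_{\mathbb P}\big(n^{-1/2}(\log n)^{3/2}\big),$$

and hence the same bound for $\bar q_n-q$. This is the only property of $\bar q_n$ used in the proof of Theorem 1. □
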